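# An exact algorithm and lower bounds for the dial-a-ride problem with few ride time limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firat and Woeginger [Operations Research Letters 39, 2011] test a given dial-a-ride route for feasibility in linear time. We consider the problem of finding the route. For $n$ requests, integer time data bounded by $T\ge 2n+2$, and a constant number of distinct ride time limits, we compute an optimal route in $(\log T)^{O(n)}$ steps. For polynomial $T$ this is $2^{O(n\log\log n)}$, against $2^{O(n\log n)}$ for enumeration. For $n^6\le T\le 2^n$ and unrestricted vehicle capacity, we prove a matching unconditional lower bound for dynamic programs, modelled as $(\min,+)$ circuits. In the same setting, individual ride time limits force size $n^{\Omega(n)}$.

*Keywords:* Dial-a-ride; maximum ride time; exact algorithm; dynamic programming; lower bound.

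## 1 Introduction

In a dial-a-ride service, a shared vehicle carries customers from their origins to their destinations. The resulting routing problems differ from the transport of goods mainly in that no customer may be kept on board for too long.

Following Hunsaker & Savelsbergh [10], Firat & Woeginger [6] showed how to decide in linear time whether a given sequence of stops can be timed feasibly. We study the problem for which their test is a subroutine. An instance has $N=2n+2$ events: the dispatch of the vehicle, its return, and the events in a set $\mathcal P$ of $n$ requests $(u,v)$ with pickup $u$ and delivery $v$. Every ordered pair of events has a riding time $\gamma_{u,v}$ and a cost $c_{u,v}\ge0$.

A *route* is an ordering of the events that starts with the dispatch, ends with the return, and has every pickup before its delivery. A *schedule* gives every event $u$ an arrival time, a service time and a departure time $0\le A_u\le E_u\le D_u\le T$, where $A_v=D_u+\gamma_{u,v}$ whenever $v$ directly follows $u$. The goal is to find a cheapest route that can be scheduled under the following constraints.

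**Time windows:** Every event $u$ satisfies $\alpha_u\le E_u\le\beta_u$.

**Ride time limits:** Every request $(u,v)\in\mathcal P$ satisfies $E_v-E_u\le\delta_{u,v}$.

**Waiting times:** Every event $u$ satisfies $D_u-A_u\le\omega_u$.

**Capacity and duration:** The total size of the requests on board, and the time from dispatch to return, stay within given bounds.

All time data are integers between $0$ and the *horizon* $T$, and we always take $T\ge N$. We write $k$ for the number of distinct values among the limits $\delta_{u,v}$. The standard model of Cordeau & Laporte [3] has one common limit, so that $k=1$. (Service durations can be absorbed into the riding times, by letting $E_u$ denote the end of a pickup and the start of a delivery.) In [10] the limits are proportional to the direct distances and in [6] they are arbitrary, so that $k$ may be as large as $n$.

Psaraftis [14] minimizes the completion time under time windows in $O(n^23^n)$ steps. Ride time limits break his recursion, since the future of a partial route depends on when each passenger boarded. Storing these times gives $3^nT^{O(Q)}$ steps if at most $Q$ requests fit into the vehicle. Exact methods based on branch-and-cut [2, 7] and on labeling [8] perform well on benchmark instances. But for unrestricted capacity we know of no earlier worst-case bound below $n^{\Theta(n)}$, even for $k=1$ and polynomial $T$. This bound is already attained by testing every route.

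**Contribution of this paper.** We solve the problem in $(k\log T)^{O(kn)}$ steps and polynomial space (Sections 3 and 4). For constant $k$ this beats enumeration whenever $\log T=n^{o(1)}$. The reason is that every scheduled route falls apart into small independent pieces, once a coarse description of it is known.

We then show that the unusual shape of this bound is forced for dynamic programs, in the sense of $(\min,+)$ circuits (Sections 5 and 6). Suppose that the capacity is unrestricted, that $T\ge n^6$, and that $k\le(\log T)^{1/4}$ or $k\ge n^{1/3}$. Then the worst-case size of a smallest circuit is
$$\min\{n,(\log T)^k\}^{\Theta(n)}.$$
For $T=n^6$ there are thus three different levels. Size $2^{O(n)}$ suffices without ride time limits, a common limit leads to $2^{\Theta(n\log\log n)}$, and individual limits lead to $2^{\Theta(n\log n)}$.

For general algorithms we give a reduction (Section 7). If feasibility for $k=1$ and $\log T\le\log^2 n$ can be decided in time $2^{o(n\log\log n)}$, then 3-SAT formulas of length $L$ can be decided in time $2^{o(L)}$. This would contradict the Exponential Time Hypothesis [11]. That hypothesis has recently been challenged (see [13]), and none of our theorems assumes it.

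Several ingredients come from elsewhere. Section 3 adapts the ball growing argument for geometric separators; see Har-Peled & Quanrud [9]. Guessing coarse positions first goes back to the bandwidth algorithm of Feige and Kilian; see [5]. Section 6 uses the method of Jerrum & Snir [12]. The closest relative of our reduction is due to Socała [15], who encodes formulas for the channel assignment problem by permutations and by numbers with as many bits as the formula has literals. We use his way of copying a permutation, and the guessing of multiplicities from Cygan et al. [4]. Our reduction also works with numbers of polylogarithmic length.

## 2 Preliminaries

Logarithms have base 2. An arithmetic operation or a comparison counts as one step.

For a fixed route, the timing constraints form a difference constraint system with integer data; see [6]. Hence a route can be tested in polynomial time, and every feasible route has an integer schedule. Note that the service times are non-decreasing along the route.

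Now fix all data of a feasible instance except the costs. A *circuit* for this instance is an acyclic network in which every input node holds some cost $c_{u,v}$, and every other node computes the minimum or the sum of two earlier nodes. Its output must be the optimal cost, for every choice of non-negative costs. Its *size* is the number of nodes.

A circuit may depend on the time data in any way, and its construction is free of charge. The model therefore contains every recursion that takes minima and sums of costs over a state space determined by the time and load data. It does not contain methods whose steps depend on the costs, such as branch-and-cut or pruning by cost dominance.

Without ride time limits, a state only has to record the status of every request, the dispatch time, the current event and its departure time. This gives circuits of size $3^nT^{O(1)}$.

## 3 Blocks and clusters

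This section deals with points on a line; later they will be the service times of an optimal route. For integers $b\ge2$ and $k\ge1$ we define
$$r=(k+1)b\qquad\text{and}\qquad \rho=2^{k+3}\,b\,(4r+1)^k=(kb)^{O(k)}. \tag{1}$$

**Lemma 1** *Let $S$ be a set of $N\ge b\rho$ integers, and let $\lambda_1,\dots,\lambda_k$ be integers. One can divide $S$ into at most $\rho$ blocks of consecutive elements, group the blocks into clusters, and choose $X\subseteq S$, so that the following holds.*

*(i) The set $X$ and every cluster have at most $N/b$ elements.*

*(ii) Suppose that $s,t\in S\setminus X$ lie in different clusters and satisfy $t-s\le\lambda_i$. Then $t'-s'\le\lambda_i$ for all $s'$ in the block of $s$ and all $t'$ in the block of $t$.*

*Proof.* Let $\mu=N/(2^{k+1}b)$, and note that $\mu\ge(2r+1)^k$. For an integer $x$ and integers $j,\ell\ge0$, let $F_j(x,\ell)$ be the union of the intervals
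$$[x,x+\ell)+a_1\lambda_1+\dots+a_k\lambda_k\qquad\text{with } a_1,\dots,a_k\in\{-j,\dots,j\}.$$
We call these intervals its *constituents*.

We remove the clusters from $S$ in rounds. Let $S'$ be the set of remaining elements. If $|S'|<\mu$, then $S'$ forms the last cluster. Otherwise let $\ell\ge1$ be the smallest integer for which some set $F_r(x,\ell)$ contains at least $\mu$ elements of $S'$, and fix such an $x$.

For every integer $x'$, the set $F_r(x',\ell-1)$ contains fewer than $\mu$ elements of $S'$. The set $F_r(x',\ell)$ contains at most $(2r+1)^k$ further integers, and hence fewer than $2\mu$ elements of $S'$. Moreover $F_{2r}(x,\ell)$ is covered by the $2^k$ sets $F_r(x\pm r\lambda_1\pm\dots\pm r\lambda_k,\ell)$. The numbers $n_j=|S'\cap F_j(x,\ell)|$ therefore satisfy
$$\mu\le n_r\le n_{r+1}\le\dots\le n_{2r}\le2^{k+1}\mu=N/b .$$
Hence there is an index $j$ with $r\le j<2r$ and
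$$n_j\;\ge\;2^{-(k+1)/r}\,n_{j+1}\;\ge\;(1-1/b)\,n_{j+1}. \tag{2}$$
The new cluster is $S'\cap F_{j+1}(x,\ell)$. Those of its elements that lie outside $F_j(x,\ell)$ are put into $X$. By (2) they form at most a fraction $1/b$ of the cluster. This proves (i).

Apart from the last cluster there are at most $N/\mu=2^{k+1}b$ rounds, and in each of them $F_{j+1}(x,\ell)$ has at most $(4r+1)^k$ constituents. Cut the line at the endpoints of all these constituents, into pieces that are closed on the left. This divides $S$ into at most $\rho$ blocks. The elements of a block lie in the same constituents, and hence in the same cluster.

For (ii), suppose first that $s$ was removed before $t$, and consider the round that removed $s$. Since $s\notin X$, it lies in a constituent $J$ of $F_j(x,\ell)$. Both $J$ and $J+\lambda_i$ are constituents of $F_{j+1}(x,\ell)$. As $t$ survived this round, it is not in $J+\lambda_i$. As $t\le s+\lambda_i$, it lies to the left of $J+\lambda_i$. Then the whole block of $t$ lies to the left of $J+\lambda_i$, while the whole block of $s$ lies in $J$. This gives $t'\le s'+\lambda_i$.

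If $t$ was removed first, then symmetrically its block lies in some constituent $J$, and the block of $s$ lies to the right of $J-\lambda_i$. □

## 4 An exact algorithm

Let $b=\lceil\log(T+1)\rceil$, so that $N\le2^b$ and every integer time takes at most $2^b$ values. Let $\rho$ be as in (1). If $N<b\rho$, we test all routes, of which there are at most $N!\le(b\rho)^N$. From now on we assume $N\ge b\rho$.

A *plan* consists of the following information:

- a partition of the events into a sequence of at most $\rho$ non-empty blocks;
- a grouping of the blocks into clusters, each with at most $N/b$ events;
- a first and a last event for every block, together with their integer arrival, service and departure times;
- a set $X$ of at most $N/b$ events, together with their integer service times.

There are at most $\rho^{2N}$ choices for the first two items. There are at most $8^N$ ways to select the first events, the last events and $X$, and at most $2^{6b\rho+N}\le2^{7N}$ choices for the times. Hence there are $\rho^{O(N)}$ plans.

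We call a plan *consistent* if it passes the following checks.

(a) The dispatch is the first event of the first block, the return is the last event of the last block, and their times respect the duration bound.

(b) If $u$ is the last event of a block and $v$ is the first event of the next block, then $A_v=D_u+\gamma_{u,v}$.

(c) No delivery lies in an earlier block than its pickup.

(d) Let $(u,v)\in\mathcal P$ have its events outside $X$ and in different clusters. Then the first event $u'$ in the block of $u$ and the last event $v'$ in the block of $v$ satisfy $E_{v'}-E_{u'}\le\delta_{u,v}$.

A *local solution* for a cluster orders each of its blocks and assigns integer times $0\le A_u\le E_u\le D_u\le T$ to its events, in agreement with the plan. It must satisfy the time windows and waiting bounds of these events. Inside each block it must respect the riding times, the capacity, and the order of pickups and deliveries. (The load at the start of a block is determined by the plan.) Finally, it must satisfy the ride time limit of every request whose two events both lie in the union of the cluster and $X$.

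A cluster with $z\le N/b$ events has at most $z!\,2^{3bz}\le2^{4bz}\le2^{4N}$ candidates for a local solution. The algorithm runs through all consistent plans, and finds a cheapest local solution for every cluster by enumeration. If all clusters have one, it adds their costs and the costs of the links in (b). It returns the best plan found.

**Lemma 2** *A route is feasible if and only if it is composed of local solutions for the clusters of a consistent plan.*

*Proof.* Concatenate the ordered blocks of such local solutions. Checks (a)–(c) and the local conditions cover every constraint, except for the ride time limits of the requests in (d). For these we have $E_v-E_u\le E_{v'}-E_{u'}\le\delta_{u,v}$.

Conversely, consider a feasible route with an integer schedule. If $u$ is its $p$th event, define $s_u=2N E_u+p$. These integers increase strictly along the route. For all events $u,v$ and every integer $\delta$ we have
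$$E_v-E_u\le\delta\quad\Longleftrightarrow\quad s_v-s_u\le2N\delta+N. \tag{3}$$
Apply Lemma 1 to the integers $s_u$ and to the $k$ numbers $2N\delta+N$ that arise from the ride time limits. Its blocks are segments of the route. Together with the times of the schedule they define a plan, and this plan satisfies (a)–(c). Check (d) follows from (3) and Lemma 1(ii). The route and its schedule induce a local solution on every cluster. □

The algorithm stores only one plan at a time, besides the best solution so far. Furthermore, the plans and the local solutions do not depend on the costs. The computed value is a minimum of sums of minima of sums of costs, and so the computation is a circuit. We have proved our main result.

**Theorem 3** *The dial-a-ride problem with $n$ requests, integer time data with horizon $T\ge2n+2$, and $k$ distinct ride time limits can be solved in $(k\log T)^{O(kn)}$ steps and polynomial space. Every feasible instance has a circuit of size $(k\log T)^{O(kn)}$.* □

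## 5 Systems of inequalities

We now show that a route can simulate a system of inequalities, with only a constant number of requests per variable. Each inequality is enforced by passengers whose rides overlap one after another. Such a sequence corresponds to a path in the interval graph of [6].

A *budget system* has $V$ variables with finite domains, and inequalities numbered $1,\dots,C$. Every inequality says that the sum of its *terms* is at most a common integer $U\ge1$. A term is a function of one variable with values in $\{0,\dots,U\}$, given as a table. Every variable has exactly $q$ terms in the whole system, where $2\le q\le6$. Its *span* is the smallest interval that contains the numbers of the inequalities in which it occurs.

A *layout* of the system consists of the following data.

- There are rows $0,\dots,R-1$ and a non-empty set $\Lambda\subseteq\{1,\dots,R\}$. Every variable is assigned to a row.
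- Every inequality has a *chain*. This is a non-empty increasing sequence of rows that contains the rows of all its variables, and whose consecutive differences lie in $\Lambda$.
- The variables are partitioned into *bundles*. Any two variables in a bundle lie in different rows or have disjoint spans.

The *size* $Z$ of the layout is $V$ plus the total number of entries in the chains.

An *inventory* prescribes for every bundle the multiset of values taken by its variables. We will use the following count: if a bundle has at most $p$ variables, and their domains lie in a common set of $p$ values, then there are at most $\binom{2p-1}{p}\le4^p$ possible multisets.

**Lemma 4** *From a budget system, a layout and an inventory one can construct in polynomial time a dial-a-ride instance with $O(Z)$ requests, at most $|\Lambda|$ distinct ride time limits, and horizon $O(UVRC)$. The riding times obey the triangle inequality, and the waiting, capacity and duration constraints are void. Some events carry values, and every variable $v$ has its own event $e_v$, such that:*

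*(i) In every feasible route, the successors of the events $e_v$ carry values $x_v$ that solve the system and match the inventory.*

*(ii) Every solution that matches the inventory arises in this way.*

*Proof.* Let $M=4U$, $H=(3qV+1)M$ and $W=H+2M$. The instance has two kinds of locations, called posts and sites.

*Posts.* For every inequality $i$ and every row $r$ in its chain there is a *cell* $(r,i)$. The cell has one *slot* for every term of inequality $i$ whose variable lies in row $r$. It consists of an entry post, then an opening post and a closing post for each slot, and then an exit post. We list the cells lexicographically, and add an initial and a final post.

The slots of each variable are numbered $1,\dots,q$ along this list. By the definition of a layout, the variables of a bundle can be ordered so that all slots of one variable precede all slots of the next.

Every post has a *nominal time*. It is $0$ for the initial post and $(RC+1)W$ for the final post. The entry post of cell $(r,i)$ has nominal time $(rC+i)W$, and the exit post comes $H$ later. The remaining posts of the cell are placed backwards from the exit: a closing post comes $M$ before the next post, and an opening post comes $2M$ before its closing post. The horizon is $(RC+1)W+U$.

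A *leg* joins two consecutive posts, and its *length* is the difference of their nominal times. We identify every slot with the leg between its two posts. The other legs inside a cell are *inner*, and all remaining legs are *outer*. Inner legs have length at least $M$, and outer legs have length at least $2M$.

*Sites.* For every bundle and every element of its multiset we create a *party* $a$, whose value is this element. The party has $q$ sites $a_1,\dots,a_q$, and all events at these sites carry its value. Site $a_j$ is *admissible* for the $j$th slot of variable $v$, if $a$ belongs to the bundle of $v$ and its value lies in the domain of $v$. No other combinations are admissible. There are $qV$ sites and $qV$ slots.

*Riding times.* Events at the same location have riding time zero. For distinct locations, the riding time is a base time plus a delay that depends only on the origin.

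The base time from the opening post of a slot to an admissible site is $M+f$, where $f$ is the term of the slot evaluated at the value of the site. From an opening post to any other site it is $2M$. All remaining base times are $M$.

The delay of an entry post is the length of its outgoing leg minus $M$. The delay of the initial post or an exit post is the length of its outgoing leg minus $M+U$. All other delays are zero. Thus driving an inner leg takes exactly its length, and driving an outer leg takes its length minus $U$. Since the base times lie in $[M,2M]$ and the delays are non-negative, the triangle inequality holds.

*Requests.* The dispatch takes place at the initial post, and the return at the final post. There are three kinds of requests.

- Every party $a$ has a request from $a_1$ to $a_j$, for $j=2,\dots,q$.
- For consecutive rows $r<r'$ in the chain of inequality $i$, there is a *relay* request from the entry post of $(r,i)$ to the exit post of $(r',i)$. Its limit is $(r'-r)CW+H$, which is the difference of the two nominal times.
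- Every post that has no event so far receives a dummy request with both events at that post.

Party requests and dummy requests get the limit $\lambda CW+H$ for one fixed $\lambda\in\Lambda$. An event at a post with nominal time $\tau$ has the window $[\tau,\tau+U]$. Events at sites may occur at any time. We let $e_v$ be the dummy delivery at the opening post of the first slot of $v$.

*Proof of (i).* The windows of different posts are disjoint, so the posts are visited in order. The vehicle cannot leave a post and come back to it, as this takes at least $2M>U$.

On any leg it can spend at most the length of the leg plus $U$. On an inner or outer leg this exceeds the direct riding time by at most $2U$, whereas a detour through a site adds at least $M$. In a slot, the available time is at most $2M+U<3M$. Hence sites are visited only in slots, every slot contains at most one site, and this site is admissible. As all sites must be visited, the route matches the sites bijectively to the slots.

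Consider a bundle with its variables in the order described above. Let $\pi_j(a)$ be the rank of the variable whose $j$th slot contains $a_j$. Each $\pi_j$ is a bijection from the parties to the ranks. Since pickups precede deliveries, we have $\pi_1(a)\le\pi_j(a)$ for all $a$. Both sides have the same sum over $a$, and so equality holds throughout. Thus all slots of a variable $v$ are filled by one party. Its value $x_v$ is carried by the successor of $e_v$, and these values match the inventory.

Define the *offset* of a post as the service time of its first event minus its nominal time. All offsets lie in $[0,U]$. Fix an inequality, and let its chain have $p$ rows. For its $h$th cell, let $y_h$ and $y'_h$ be the offsets of the entry and exit post, and let $w_h$ be the sum of the terms in the cell at the values $x_v$. The riding times and the relay requests give
$$y'_h\ge y_h+w_h\quad(1\le h\le p)\qquad\text{and}\qquad y'_{h+1}\le y_h\quad(1\le h<p). \tag{4}$$
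Adding these up yields $w_1+\dots+w_p\le y'_1-y_p\le U$.

*Proof of (ii).* Given a solution, assign the parties of every bundle to variables of the same value, and put their sites into the corresponding slots. In the notation of (4), start each cell with offset $y_h=w_{h+1}+\dots+w_p$ and drive through it without waiting. Give the initial and the final post offset zero.

Then all offsets lie in $[0,U]$, and (4) holds with equality. The slack $U$ on the outer legs allows any change of offset between cells. The rides of a party stay within one row, and hence last at most $CW$. □

We will apply the lemma to equations. Let $I$ and $I'$ be $B$-bit numbers. Suppose that the bit positions of each are divided into *pieces*, and that the content of every piece is a function of one variable. With $U=2^B-1$, the equation $I=I'$ is equivalent to
$$I+(U-I')\le U\qquad\text{and}\qquad I'+(U-I)\le U. \tag{5}$$
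Since $U-I$ and $U-I'$ are bitwise complements, every piece contributes one term with values in $\{0,\dots,U\}$ to each of the two inequalities.

## 6 A lower bound for dynamic programming

The next lemma is a form of the standard decomposition of monotone computations [12]. It says that two routes which pass through the same node of a circuit can be recombined.

**Lemma 5** *Consider a circuit for an instance, and mark $V\ge2$ events other than the return. The feasible routes can be assigned to nodes so that the following holds. For every node that receives a route, there is a set $Y$ of marked events with $V/3\le|Y|\le2V/3$. For any two routes assigned to this node, some feasible route agrees with the first on the successors of the events in $Y$, and with the second on the successors of the other marked events.*

*Proof.* We view a route as a set of $N-1$ arcs. Every node generates a family of multisets of arcs. An input generates its arc, a minimum node generates the union of the two families, and a sum node generates all sums of one member from each family. The value of a node is the smallest cost in its family. Let $\mathcal F$ be the family of the output.

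Every member of $\mathcal F$ contains a feasible route, as one sees by giving its arcs cost $0$ and all other arcs cost $1$. Next, give the arcs of a feasible route cost $1$ and all other arcs cost $N$. Then some member of $\mathcal F$ has cost $N-1$. This member uses only arcs of the route and contains $N-1$ distinct arcs, so it equals the route. Hence every feasible route belongs to $\mathcal F$.

Call an arc marked if it leaves a marked event. Fix a way of generating a feasible route, and follow it downwards from the output. At a sum node, move to the part with more marked arcs. Assign the route to the first node $\nu$ at which the current part $P$ has at most $2V/3$ marked arcs. Then $P$ has more than $V/3$ of them. If the route is $P+P^*$, then $P'+P^*\in\mathcal F$ for every $P'$ generated by $\nu$.

Let the routes $P_1+P_1^*$ and $P_2+P_2^*$ both be assigned to $\nu$. Then $P_1+P_2^*$ and $P_2+P_1^*$ lie in $\mathcal F$. Each contains a feasible route, and together they have $2(N-1)$ arcs. So both are feasible routes. In particular the arcs of $P_1$ and those of $P_2$ leave the same events, and we let $Y$ consist of the marked ones. The route $P_1+P_2^*$ is as required. □

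For the rest of this section, let $n$ be large, let $T\ge n^6$, and suppose that $k\le(\log T)^{1/4}$ or $k\ge n^{1/3}$. Let $V=\Theta(n)$ be an even number with $V\le n$, small enough that Lemma 4 turns layouts of size at most $6V$ into at most $n$ requests.

We use the following consequence of a theorem of Bollobás [1]. There is a constant $\eta>0$ such that for every large even $V$, some cubic graph on $V$ vertices has at least $\eta V$ edges leaving every vertex set $Y$ with $V/3\le|Y|\le2V/3$.

We choose a word length $g$, the number of rows $R=2^{3g}$, a set $\Lambda$ and an integer $m$ as follows.

- If $k\le(\log T)^{1/4}$, let $s=\lfloor(\log T)^{1/4}\rfloor$ and $g=\lfloor\frac13\log\min\{s^k,V^{1/3}\}\rfloor$. Let $\Lambda$ consist of those numbers $1,s,\dots,s^{k-1}$ that are at most $R$, and let $m=\min\{ks,R\}$.
- Otherwise $k\ge n^{1/3}$. Let $g=\lfloor\frac19\log V\rfloor$, $\Lambda=\{1,\dots,R\}$ and $m=2$.

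In both cases $|\Lambda|\le k$, and any two rows lie on a chain with at most $m$ rows. In the first case, this is seen by writing their difference in base $s$. Furthermore $g$ tends to infinity with $n$, and
$$m\le R\le V^{1/3},\qquad mg\le\tfrac13\log T,\qquad g=\Theta\big(\log\min\{n,(\log T)^k\}\big). \tag{6}$$
The middle inequality follows in the first case from $mg\le\frac13k^2s\log s\le\frac13s^4$, and in the second case from $2g\le\frac29\log n$.

Every vertex of the cubic graph becomes a variable. Its value consists of three $g$-bit words, one for each incident edge. We require that the two words belonging to an edge are equal. Thus the solutions are the $2^{3gV/2}$ labelings of the edges by words.

Divide the variables into $\lceil V/R\rceil$ bundles of at most $R$ variables, and put the variables of a bundle into distinct rows. Classify the edges by the rows of their two ends, and cut each of the at most $R^2$ classes into batches of at most $m$ edges. This can be done with at most $3V/(2m)+R^2$ batches.

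The requirements in a batch form one equation between two $mg$-bit numbers, whose pieces are the words. (In a short batch, the last word is padded with zeros.) By (5) we obtain a budget system with $q=6$ and $U<T^{1/3}$. Each inequality involves at most two rows, and hence has a chain with at most $m$ rows. By (6) the layout has size
$$Z\le V+2m\big(3V/(2m)+R^2\big)\le6V.$$
For every inventory, Lemma 4 now gives an instance with at most $n$ requests and at most $k$ limits. Its horizon is $O(T^{1/3}n^3)$, which is at most $T$ for large $n$.

There are at most $4^{R\lceil V/R\rceil}\le2^{4V}$ inventories. We choose one that is matched by at least $2^{3gV/2-4V}$ solutions, and select one feasible route for each of these solutions. Consider any circuit for the resulting instance, and apply Lemma 5 with the events $e_v$ marked. We identify these events with the vertices of the graph.

Suppose that the routes of two solutions are assigned to the same node. By Lemma 4(i), taking the first solution on $Y$ and the second outside $Y$ again gives a solution. Therefore the two solutions give the same word to every edge that leaves $Y$. As there are at least $\eta V$ such edges, a node receives at most $2^{3gV/2-\eta gV}$ of the selected routes. Hence the circuit has at least $2^{(\eta g-4)V}$ nodes. With (6), this proves the following theorem.

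**Theorem 6** *There is a constant $\varepsilon>0$ such that the following holds for all large $n$. Let $T\ge n^6$, and let $1\le k\le(\log T)^{1/4}$ or $k\ge n^{1/3}$. Then there is a feasible instance with at most $n$ requests, horizon at most $T$, and at most $k$ distinct ride time limits, for which every circuit has size at least*
$$\min\{n,(\log T)^k\}^{\varepsilon n}.$$
*The instance obeys the triangle inequality, and its waiting, capacity and duration constraints are void.* □

Listing all feasible routes gives a circuit of size $n^{O(n)}$. Together with Theorem 3, this matches Theorem 6 throughout its range, up to the constant in the exponent.

## 7 Short routes for long formulas

Consider a Boolean formula with three literals per clause and $L$ literal occurrences, where $L$ is large. Fix an integer $m$ with $2\le m\le L^{1/4}$. We will encode the formula by only $O(L/\log m)$ requests with a common ride time limit.

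Let $w=3\lfloor\frac19\log L\rfloor$, $K=2^w\le L^{1/3}$, $B=mw$ and $G=B\lceil L/(KB)\rceil$. Since $KG\le2L$, we may repeat clauses and assume $L=KG$. We list the occurrences clause by clause. Their positions are divided into $K$ *groups* of $G$ consecutive positions, and every group is divided into *chunks* of $B$ consecutive positions. A *packet* for a permutation of the positions is a set that lies in one chunk and is mapped into one chunk.

**Lemma 7** *Every permutation $\sigma$ of the positions is a product of $O(\log L/\log m)$ permutations. One of them is called the exchange, the others are called passes, and they have the following properties.*

*(i) A pass maps every group to itself, and every group splits into at most $3G/w$ packets with at most $w$ positions each.*

*(ii) For the exchange, the positions split into $O(L/\log m)$ packets with at most $\lfloor\log m\rfloor$ positions each.*

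*Proof.* Put an item with destination $\sigma(p)$ on every position $p$. First sort each group by the groups of the destinations. Then sort all items stably by these destination groups; this is the exchange. Every item is now in its destination group, and a final rearrangement inside each group completes $\sigma$.

We carry out both rearrangements inside the groups by radix sort in base $m$, with $\lceil\log_mG\rceil$ stable passes each. In one pass, the items that start in the same chunk and have the same digit end up on consecutive positions, and hence in at most two chunks. So the positions of a group split into at most $2mG/B=2G/w$ packets. Cutting these down to size $w$ creates at most $G/w$ further packets.

The exchange consists of translations of at most $K^2$ intervals, one for every pair of groups. Cutting these intervals at the chunk boundaries before and after the move gives at most $K^2+2L/B$ packets. Cutting them down to size $\lfloor\log m\rfloor$ creates at most $L/\lfloor\log m\rfloor$ further packets. □

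Let $\sigma$ permute the occurrences of every Boolean variable cyclically. Let $\pi_1,\dots,\pi_{t-1}$ be its factors from Lemma 7, in the order in which they are applied. We add the identity $\pi_0$ as a further pass, with packets of $w$ consecutive positions. Each of these packets consists of complete clauses.

For $0\le i<t$ we introduce a vector $z_i$ of $L$ bits. The restriction of $z_i$ to a packet of $\pi_i$ is one variable of our system. The bit $z_0(p)$ stands for the truth value of the Boolean variable at position $p$, and we restrict the domain of every packet of $\pi_0$ to the values that satisfy its clauses. With indices taken modulo $t$, we require
$$z_{i+1}(\pi_i(p))=z_i(p)\qquad\text{for all } i \text{ and } p. \tag{7}$$
A vector $z_0$ extends to a solution of (7) if and only if it is invariant under $\sigma$. Hence the system is solvable if and only if the formula is satisfiable.

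For every $i$ and every chunk, the conditions (7) with $\pi_i(p)$ in this chunk form one equation between $B$-bit numbers. Its pieces come from the packets of $\pi_{i+1}$ that lie in the chunk, and from the packets of $\pi_i$ that are mapped into it. By (5) we obtain a budget system with $q=4$ and $U<2^{mw}$. We number its inequalities in the order of their chunks. Since $t=O(\log L/\log m)$ and $w=\Theta(\log L)$, we have
$$V=O(L/\log m)\qquad\text{and}\qquad mC=2tL/w=O(L/\log m). \tag{8}$$

The layout has $R=m$ rows and $\Lambda=\{1\}$, and every chain contains all rows. By (8) its size is $O(L/\log m)$. There are two kinds of bundles.

- The variables of the passes go into row $0$. We form at most $3tG/w$ bundles, each with at most one variable from every group. Variables from different groups have disjoint spans. Each bundle has at most $K$ variables, with values in $\{0,\dots,K-1\}$.
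- The variables of the exchange form at most $\lceil V/m\rceil$ bundles, each with at most $m$ variables placed in distinct rows. Their values lie in $\{0,\dots,m-1\}$.

The number of inventories is therefore at most $4^{3tL/w+V+m}=2^{O(L/\log m)}$. Applying Lemma 4 to each of them gives the following result.

**Theorem 8** *Given a 3-SAT formula of length $L$ and an integer $m$ with $2\le m\le L^{1/4}$, one can list $2^{O(L/\log m)}$ dial-a-ride instances, in polynomial time each, such that the formula is satisfiable if and only if one of them is feasible. Every instance has $O(L/\log m)$ requests, horizon $L^{O(m)}$, a common ride time limit, and unrestricted capacity.* □

**Corollary 9** *Fix $\theta>0$, and consider the feasibility problem with a common ride time limit and unrestricted capacity. Each of the following statements implies that 3-SAT formulas of length $L$ can be decided in time $2^{o(L)}$.*

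*(i) Instances with $\log T\le(\log n)^{1+\theta}$ can be decided in time $2^{o(n\log\log n)}$.*

*(ii) Instances with $\log T\le n^\theta$ can be decided in time $2^{o(n\log n)}$.*

*Proof.* We may assume $\theta\le1/4$. Apply Theorem 8 with $m=\lceil(\log L)^{\theta/2}\rceil$ for (i), and with $m=\lceil L^{\theta/2}\rceil$ for (ii). Add dummy requests at the initial post until $n=\Theta(L/\log m)$, and raise $T$ to $2n+2$ if necessary. For large $L$, the bound $\log T=O(m\log L)$ lies in the required range. We have $n\log\log n=O(L)$ in (i), and $n\log n=O(L)$ in (ii). So there are $2^{o(L)}$ instances, and each is decided in time $2^{o(L)}$. □

## 8 Final remarks

So far there was only one vehicle. For a fleet, we apply Theorem 3 to every vehicle and every subset of the requests. The usual recursion over subsets then combines the results in $O(3^n)$ steps per vehicle. Hence the multi-vehicle problem of [2, 3] with integer time data can be solved in $(\log T)^{O(n)}$ steps per vehicle, now with exponential space.

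Our results concern the worst case, and the hard instances keep many passengers on board. For small capacity and polynomial horizon, the $3^nT^{O(Q)}$ recursion from the introduction remains faster than Theorem 3.

Two questions stay open. First, Theorem 6 does not determine the circuit size for polynomial horizons when $k$ lies between $(\log T)^{1/4}$ and $n^{1/3}$. Secondly, the proportional limits of [10] may take many distinct values, and Theorem 3 then gives no improvement. We do not know whether enumeration can be beaten for such limits when the locations lie in the Euclidean plane.
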